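\documentclass[aps,prx,reprint,floatfix]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\Par}{\mathsf{P}}
\newcommand{\SQ}{\mathsf{F}}
\newcommand{\act}{\triangleright}

\begin{document}

\title{Efficiently learning noisy fermionic circuits with few non-Gaussian gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fermionic circuits with few non-Gaussian gates can be learned efficiently when they are unitary. In this paper, we remove the assumption of unitarity. We let the circuit act on $n$ accessible modes and on a hidden environment of any size, which allows arbitrary loss, heating, and other Gaussian noise. If the non-Gaussian gates involve $M$ Majorana operators in total, our algorithm outputs a circuit within diamond distance $\epsilon$ of the resulting channel in time $\poly(n,\epsilon^{-1})(2+\nu/M)^{O(M)}$, where $\nu\le n$ measures the amount of noise. This is polynomial for constant $M$ at every noise level, and for $M=O(\log n)$ when the expected number of faults is $O(\log n)$. The dependence on $\nu$ is optimal, up to the constant in the exponent, among algorithms that, like ours, keep quantum coherence across only a bounded number of queries.
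\end{abstract}
\maketitle

\section{INTRODUCTION}

Calibrating or verifying a quantum device amounts to learning a process from black-box access. A general process on $n$ qubits requires exponentially many queries, so one looks for natural families that can be learned in polynomial time. Fermionic Gaussian unitaries, or matchgate circuits, form such a family \cite{ODMZ,CZ}, and $O(n^2/\epsilon)$ queries are now known to suffice for them \cite{HLY}. These circuits become universal once non-Gaussian gates are added \cite{BK}.

Mele and Herasymenko showed that pure states prepared with few non-Gaussian gates can be learned efficiently \cite{MH}. Austin, Morales, and Gorshkov learned the unitary itself in diamond distance, in polynomial time, when it contains a constant number $t$ of non-Gaussian gates of constant Majorana weight $\kappa$ \cite{AMG}. The exponent of $n$ in their bound grows as $(\kappa+1)^t$. Independently, Iyer obtained the running time $\poly(n,2^{\kappa t},\epsilon^{-1})$ \cite{Iyer}.

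These results concern closed systems, whereas a real device exchanges particles and energy with its surroundings. An extension to fermionic channels was proposed as a direction for future work in Ref.~\cite{AMG}. The closest results for open systems that we know of cover mixed states that are exactly Gaussian \cite{BMEL,CFG} and local Lindbladians \cite{MSR}. The method of Refs.~\cite{AMG,Iyer} does not carry over. It finds the Majorana operators that the circuit maps exactly to Majorana operators, and then performs tomography on the few that remain. If every mode is lossy, no Majorana operator is mapped exactly. The non-Gaussian part can then be correlated with every mode, and it can be invisible in all two-point functions.

This raises the question of whether circuits with few non-Gaussian gates remain learnable under Gaussian noise. In this work, we show that they do. For constant $\kappa t$, we learn the channel in polynomial time with no assumption on the strength, locality, or memory of the noise. The running time improves as the noise decreases, and at zero noise it becomes the $\poly(n,2^{\kappa t},\epsilon^{-1})$ of Ref.~\cite{Iyer}. We also prove lower bounds showing that its growth with the noise is of the right form.

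Our starting point is the compression argument of Ref.~\cite{MH}, which we apply to a purification and rewrite in Bravyi's Grassmann representation \cite{Bravyi}. It shows that the higher cumulants of the Choi state live on a small hidden subspace. The problem is thus a fermionic version of non-Gaussian component analysis \cite{NGCA}. We find the subspace with a two-copy estimator whose variance depends on the noise rather than on $n$. This gives a linear map that is close to the channel but need not be completely positive. We then repair its positivity, without handling exponentially large matrices, and compile it into a circuit.

In Sec.~\ref{sec:review}, we review Gaussian states and Choi states. Section~\ref{sec:result} defines the learning problem and states the main result, and Sec.~\ref{sec:methods} presents the algorithms and the lemmas behind them. Section~\ref{sec:lower} treats lower bounds. The proofs are collected in the Appendices.

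\section{REVIEW: Fermionic states and channels}\label{sec:review}

We identify fermionic modes with qubits through the Jordan-Wigner transformation. The Majorana operators are
\begin{align}
\gamma_{2j-1}&=a_j+a_j^\dagger=Z_1\cdots Z_{j-1}X_j,\\
\gamma_{2j}&=-i(a_j-a_j^\dagger)=Z_1\cdots Z_{j-1}Y_j .
\end{align}
For a real vector $v$, let $\gamma(v)=\sum_jv_j\gamma_j$. For a set $x$ of indices, let $\gamma_x$ be the product of the $\gamma_j$ with $j\in x$, in increasing order. An operator is \emph{even} if it commutes with the parity $\Par=\prod_jZ_j$. A unitary $G$ is \emph{Gaussian} if $G\gamma(v)G^\dagger=\gamma(Ov)$ for some orthogonal matrix $O$. A circuit of polynomial size for $G$ can be computed from $O$ \cite{JM}. We write $\norm{\cdot}$ for the spectral norm and $\norm{\cdot}_1$ for the trace norm.

The covariance matrix of an even state $\rho$ is the real antisymmetric matrix with entries $\Gamma_{jl}=-i\tr[\rho\gamma_j\gamma_l]$ for $j\ne l$. It satisfies $\norm{\Gamma}\le1$, and every such matrix belongs to a unique Gaussian state $\omega_\Gamma$ \cite{Bravyi}. After an orthogonal change of Majorana basis, with new annihilation operators $b_j$,
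\begin{equation}\label{eq:normal}
\omega_\Gamma=\prod_j\big[(1-p_j)b_jb_j^\dagger+p_jb_j^\dagger b_j\big],\quad 0\le p_j\le\tfrac12 .
\end{equation}
The singular values of $\Gamma$ are the numbers $1-2p_j$, each taken twice.

We record moments in the complex exterior algebra with one generator $e_j$ for each Majorana operator, and we call its elements \emph{forms}. A form is written as $s=\sum_xs_xe_x$, and $\norm{s}_2^2=\sum_x|s_x|^2$. The \emph{moment form} of an operator $X$ is
\begin{equation}
\chi(X)=\sum_x\tr[X\gamma_x]\,e_x .
\end{equation}
The map $\chi$ is a linear bijection and does not depend on the choice of real orthonormal basis. Wick's theorem states that
\begin{equation}\label{eq:wick}
\chi(\omega_\Gamma)=e^{g_\Gamma},\qquad g_\Gamma=i\sum_{j<l}\Gamma_{jl}\,e_j\wedge e_l .
\end{equation}
For a real subspace $Y$, let $\Lambda(Y)$ be the subalgebra generated by $Y$, and let $s|_Y$ be the orthogonal projection of $s$ onto $\Lambda(Y)$. The map $s\mapsto s|_Y$ respects wedge products.

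A channel acts on a register $A$ of $n$ modes, which is followed by a reference register $R$ of $n$ modes. We use the even Gaussian state
\begin{equation}
\ket{\Omega}=2^{-n/2}\prod_{j=1}^n\big(1+a_j^\dagger a_{n+j}^\dagger\big)\ket{0}.
\end{equation}
It equals $2^{-n/2}\sum_x\ket{x}\otimes\Sigma\ket{x}$, where $\Sigma$ is the product of controlled-$Z$ gates on all pairs of qubits. Hence it is maximally entangled, and
\begin{equation}\label{eq:transpose}
(I\otimes U)\ket\Omega=(U^\tau\otimes I)\ket\Omega,\qquad U^\tau=\Sigma U^T\Sigma .
\end{equation}
The Choi operator of a linear map $\Psi$ is $X=(\Psi\otimes\mc I)(\ket\Omega\bra\Omega)$. We write $\norm{X}_\diamond$ for the diamond norm of $\Psi$, so that $\norm X_1\le\norm X_\diamond$. Two channels with Choi states $J$ and $J'$ are at diamond distance $\mc D_\diamond=\frac12\norm{J-J'}_\diamond$.

If the $RR$ block of $\Gamma$ vanishes, then Eq.~\eqref{eq:wick} shows that $\omega_\Gamma$ is maximally mixed on $R$. In that case $\omega_\Gamma$ is the Choi state of a channel, and $\norm{\omega_\Gamma}_\diamond=1$.

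\section{RESULT}\label{sec:result}

The learner has black-box access to a channel on $A$ that is promised to have the form
\begin{align}
\Phi_t(\rho)&=\tr_E\big[U_t(\ket0\bra0_E\otimes\rho)U_t^\dagger\big],\label{eq:promise}\\
U_t&=G_tK_t\cdots G_1K_1G_0 .
\end{align}
The environment $E$ has an arbitrary, unknown, finite number of modes, which come first in the Jordan-Wigner order. Each $G_i$ is a Gaussian unitary on $EA$. Each $K_i$ is an even unitary in the algebra generated by at most $\kappa$ Majorana operators of $EA$. The learner knows only $n$ and $M=\kappa t\ge1$. Neither $\kappa$ nor $t$ has to be constant, and the gates $K_i$ may be trivial.

The setting of Ref.~\cite{AMG} has an empty environment. By adding fresh modes to $E$, one can insert any number of Gaussian channels between the gates. Examples are loss, coupling to a thermal bath, and evolution under a quadratic Lindbladian \cite{Bravyi,BKo}. Modes of $E$ may also be reused, so the noise can have memory. A non-Gaussian channel on $O(1)$ modes whose Kraus operators have definite parity counts, after dilation, as one gate $K_i$.

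Let $J$ be the Choi state of $\Phi_t$, and let $\Gamma$ be its $4n\times4n$ covariance matrix. We measure the noise by
\begin{equation}
\nu=n-\tfrac14\norm{\Gamma}_1\in[0,n].
\end{equation}
This is the mean number $\sum_jp_j$ of excitations in Eq.~\eqref{eq:normal}. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an algorithm with the following guarantee for every channel of the form~\eqref{eq:promise} and all $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, it uses
\begin{equation}\label{eq:cost}
\poly(n,\epsilon^{-1},\log\delta^{-1})\,(2+\nu/M)^{O(M)}
\end{equation}
queries and time, and it outputs:
\begin{enumerate}
\item[(i)] a circuit of size $\poly(n,2^M,\epsilon^{-1})$ that implements a channel $\hat\Phi$ with $\mc D_\diamond(\hat\Phi,\Phi_t)\le\epsilon$;
\item[(ii)] a classical routine that, given $x,y\in\{0,1\}^n$, computes in time $\poly(n,2^M)$ a number $\hat P(y|x)$, where for every $x$
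\[
\sum_y\big|\hat P(y|x)-\bra y\Phi_t(\ket x\bra x)\ket y\big|\le\epsilon .
\]
\end{enumerate}
The algorithm does not need to know $\nu$. It queries $\Phi_t$ only on the state $\ket\Omega$, and it measures even observables on at most two copies of $J$ at a time.
\end{theorem}

We count arbitrary two-qubit gates and arithmetic operations on real numbers, and we allow explicit matrices to be diagonalized at polynomial cost. The theorem holds in both the qubit and the fermionic implementation of Ref.~\cite{AMG}, since the output circuit can be made parity-preserving (see Appendix~\ref{app:circuit}). To interpret Eq.~\eqref{eq:cost}, we use the following bounds (see Appendix~\ref{app:structure} for the proof).

\begin{lemma}[Size of the noise parameter]\label{lem:nu}
(a) If $J$ has entropy $\mc S$ bits, then $\nu\le M+\mc S/2$.

(b) Let $\Phi_t$ be a circuit on $A$ made of Gaussian unitaries, the gates $K_i$, and any number of noise steps. Suppose that the $j$th noise step couples one mode to fresh modes of $E$ by an even Gaussian unitary, and that it is within diamond distance $\lambda_j$ of the identity channel. Then $\nu\le M+2\sum_j\lambda_j$.
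\end{lemma}

The algorithm therefore runs in polynomial time in each of the following cases.
\begin{itemize}
\item $M=O(1)$, with arbitrary noise. This extends the polynomial-time learnability in Theorem~1 of Ref.~\cite{AMG} from unitaries to all channels of the form~\eqref{eq:promise}.
\item $M=O(\log n)$, when the Kraus rank is polynomial or $\sum_j\lambda_j=O(\log n)$. Kraus rank one recovers the bound of Ref.~\cite{Iyer} for these circuits.
\item $M=O(\log n/\log\log n)$, when $\sum_j\lambda_j\le(\log n)^{O(1)}$.
\end{itemize}
Applied to a channel that discards its input, the first case also learns mixed states, such as thermal Gaussian states evolved by $U_t$. We do not claim a better polynomial than earlier work in the noiseless case. Our circuit also uses polynomially many ancillas, whereas that of Ref.~\cite{AMG} uses $O(M)$.

\section{METHODS}\label{sec:methods}

We first describe the structure of $J$. Subsections~\ref{sec:alg1} and~\ref{sec:alg2} then present the two steps of the learner. Throughout, we set $k=\min\{2M,4n\}$. Errors are measured in the following norm.

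\begin{definition}
For a form $s$, let $\norm s_*$ be the infimum of $\sum_i|c_i|3^{d_i}$ over all expansions $s=\sum_ic_i\,v_{i1}\wedge\cdots\wedge v_{id_i}$ with real unit vectors $v_{ij}$. For an operator $X$, let $s\act X$ be the operator with
\begin{equation}
\chi(s\act X)=s\wedge\chi(X).
\end{equation}
\end{definition}

Directly from the definition, $\norm\cdot_*$ is submultiplicative, it dominates $\norm\cdot_2$, and it does not increase under $s\mapsto s|_Y$. In particular, $\norm{e^s-1}_*\le2\norm s_*$ when $\norm s_*\le1$. Expanding in an orthonormal basis of $Y$ gives
\begin{equation}\label{eq:small}
\norm s_*\le4^{\dim Y}\max_x|s_x|\qquad\text{for } s\in\Lambda(Y).
\end{equation}

The next lemma says that $J$ has a finite Gram-Charlier expansion around the Gaussian state with the same covariance matrix.

\begin{lemma}[Decomposition result for $\Phi_t$]\label{lem:decomp}
The state $J$ is even. There are a real subspace $W$ of dimension $k$ and a form $r\in\Lambda(W)$ such that
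\begin{equation}
J=r\act\omega_\Gamma,\qquad\norm r_*\le16^k .
\end{equation}
\end{lemma}

Passing from Choi states to diamond distance costs a factor $2^n$ in general. We avoid this loss by controlling the error in $r$. Call a norm on operators \emph{tame} if it is invariant under $X\mapsto X^\dagger$ and $X\mapsto\Par X\Par$, and if $X\mapsto\gamma(v)X$ increases it by a factor of at most $3$ for every real unit vector $v$.

\begin{lemma}[Forms act boundedly]\label{lem:tame}
Every tame norm $\norm\cdot_\bullet$ satisfies $\norm{s\act X}_\bullet\le\norm s_*\norm X_\bullet$. The norm $\norm\cdot_\diamond$ is tame.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:structure}. A related perturbation bound, for Gaussian states in trace norm, appears in Ref.~\cite{BMEL}.

\subsection{Algorithm~\ref{alg:one}}\label{sec:alg1}

The first step learns $\Gamma$ and $r$. We estimate the entries of $\Gamma$ one at a time, obtaining a matrix $\hat\Gamma$. From now on, $\omega=\omega_{\hat\Gamma}$, the symbols $b_j$ and $p_j$ refer to the normal form~\eqref{eq:normal} of $\omega$, and
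\begin{equation}
\tilde r=\chi(J)\wedge e^{-g_{\hat\Gamma}}=r\wedge e^{g_\Gamma-g_{\hat\Gamma}} .
\end{equation}
Thus $J=\tilde r\act\omega$ holds exactly, and $\tilde r$ is close to $r$.

Measuring all coefficients of $\tilde r$ up to degree $k$ would take time $n^{O(k)}$ even without noise. We instead look for the directions on which $\tilde r$ depends. For $0<z\le1/2$, let $s^{(z)}=\sum_xz^{|x|/2}s_xe_x$. Let $\iota_\alpha$ be the adjoint of $s\mapsto e_\alpha\wedge s$. In the Majorana basis of the modes $b_j$, define the real symmetric matrix
\begin{equation}\label{eq:Q}
Q_{\alpha\alpha'}=\mathrm{Re}\,\big\langle\iota_\alpha\tilde r^{(z)},\iota_{\alpha'}\tilde r^{(z)}\big\rangle .
\end{equation}
Keeping the leading eigenvectors of $Q$ is a version of the truncated higher-order singular-value decomposition \cite{HOSVD}. The analysis will not require a spectral gap.

Each entry of $Q$ is a sum of exponentially many terms that are quadratic in $J$. The sum factorizes over modes, and it can be measured by interfering two copies of $J$ on beam splitters. Two-copy measurements of this kind have been used to detect non-Gaussianity \cite{LB,Tarabunga}. Here the essential point is the variance bound (see Appendix~\ref{app:alg1} for the proof).

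\begin{lemma}[Estimating the matrix $Q$]\label{lem:Q}
Suppose that $\norm{\tilde r}_*\le16^k+1$ and $4z^2\sum_jp_j\le k$. Then each entry of $Q$ can be estimated to accuracy $\beta<1$, with failure probability $\delta$, from $2^{O(k)}\beta^{-2}\log\delta^{-1}$ pairs of copies of $J$. Each pair is processed in time $\poly(n)$.
\end{lemma}

\begin{algorithm}[h]
\caption{Learning the Gaussian part and its correction.}\label{alg:one}
\KwIn{Copies of $J$, the integer $k$, accuracy $\eta\in(0,1)$, failure probability $\delta$.}
\KwOut{A matrix $\hat\Gamma$, a subspace $\hat W$ of dimension $k$, and a form $\hat r\in\Lambda(\hat W)$.}
From a rough estimate of $\Gamma$, find $\bar\nu\in[\nu+1,\nu+2]$\;
Set $z=\frac12\sqrt{k/(k+\bar\nu)}$ and $\zeta=\eta z^{k/2}/(7\sqrt n\,16^k)$\;
Find a real antisymmetric $\hat\Gamma$ with zero $RR$ block, $\norm{\hat\Gamma}<1$, and $\sum_{j<l}|\hat\Gamma_{jl}-\Gamma_{jl}|\le\zeta/(18\cdot16^k)$\;
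Find a real symmetric $\hat Q$ whose entries are within $\zeta^2/(32n^2)$ of those of $Q$, and let $\hat W$ be the span of its $k$ leading eigenvectors\;
In an orthonormal basis of $\hat W$, estimate each even moment of $J$ to accuracy $\zeta/16^k$, which gives an estimate $\hat\chi$ of $\chi(J)|_{\hat W}$\;
\Return $\hat\Gamma$, $\hat W$, and $\hat r=\hat\chi\wedge(e^{-g_{\hat\Gamma}}|_{\hat W})$.
\end{algorithm}

\begin{lemma}[Guarantee for Algorithm~\ref{alg:one}]\label{lem:alg1}
With probability at least $1-\delta$, Algorithm~\ref{alg:one} uses $\poly(n,\eta^{-1},\log\delta^{-1})(2+\nu/k)^{O(k)}$ copies and time, and its output satisfies $\norm{\hat r-\tilde r}_*\le\eta$ and $\norm{\hat r}_*\le16^k+2$.
\end{lemma}

This is also proved in Appendix~\ref{app:alg1}. Let $\hat J$ be the Hermitian part of $\hat r\act\omega$. Since $\norm\omega_\diamond=1$, Lemma~\ref{lem:tame} gives
\begin{equation}\label{eq:Jhat}
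\norm{\hat J-J}_\diamond\le\eta .
\end{equation}

\subsection{Algorithm~\ref{alg:two}}\label{sec:alg2}

The second step is classical and turns $\hat J$ into a circuit. The operator $\hat J$ can have negative eigenvalues. In Ref.~\cite{AMG}, the analogous defect is confined to $O(M)$ modes and is removed by a projection. Here the modes in $\hat W$ are correlated with all the others, and the smallest $\hat\Gamma$-invariant subspace containing $\hat W$ can be the whole space.

We group the modes $b_j$ into bands in which $p_j/(1-p_j)$ varies by at most a factor of two. Only $O(k)$ modes of each band need to be kept. Grouping bath modes in order to decouple most of them is an idea from the theory of impurity models \cite{BG}. We do not round the occupations within a band, which would cause a large error, but use a non-orthogonal projection of norm at most $\sqrt2$. The occupations of the retained modes decay geometrically, so their state essentially lives in a space of dimension $\poly(2^k,\eta^{-1})$. There we can restore positivity directly.

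We call $U\otimes U'$ a \emph{product unitary} if $U$ and $U'$ are unitaries on the qubits of $A$ and $R$, given by circuits of size $\poly(n)$.

\begin{lemma}[Restoring positivity]\label{lem:positive}
Suppose that Algorithm~\ref{alg:one} succeeds. In time $\poly(n,2^k,\eta^{-1})$, one can compute a multiple $\omega_2$ of a Gaussian state with $0\le\omega_2\le\omega$, and operators $A_i$, such that
\begin{equation}\label{eq:Jprime}
J'=\sum_iA_i\omega_2A_i^\dagger\quad\text{obeys}\quad\norm{J'-J}_\diamond\le2^{O(k)}\sqrt\eta .
\end{equation}
The $A_i$ are given as linear combinations of product unitaries. The total number of terms and the sum of the moduli of their coefficients are at most $2^{O(k)}/\eta$.
\end{lemma}

The map with Choi operator $J'$ is completely positive and almost trace preserving on every input. Its Stinespring operator is therefore close to an isometry, and it can be applied deterministically by amplitude amplification \cite{BCCKS,GSLW}.

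\begin{lemma}[Constructing the circuit]\label{lem:circuit}
Let $J'$ be as in Lemma~\ref{lem:positive}, and suppose that $\norm{J'-J}_\diamond\le\epsilon'\le1/2$. In time $\poly(n,2^k,\eta^{-1})$, one can compute a circuit for a channel $\hat\Phi$ with $\mc D_\diamond(\hat\Phi,\Phi_t)\le10\epsilon'$.
\end{lemma}

See Appendix~\ref{app:alg2} for the proofs of these two lemmas.

\begin{algorithm}[h]
\caption{Converting the estimate into a circuit.}\label{alg:two}
\KwIn{The output of Algorithm~\ref{alg:one} and its accuracy $\eta$.}
\KwOut{A circuit for the channel $\hat\Phi$.}
Split the modes of $\omega$ into bands and write $\hat J=\hat\sigma\star\omega_2$ as in Eq.~\eqref{eq:split}\;
Truncate $\hat\sigma$ to the index set $\mc X$ of Eq.~\eqref{eq:X}, and add $e^{4k}\eta$ to its diagonal\;
Factor this positive matrix to obtain the operators $A_i$\;
\Return the amplified circuit for the Stinespring operator~\eqref{eq:V}.
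\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\eta=\epsilon^22^{-O(k)}$ so that the error in Eq.~\eqref{eq:Jprime} is at most $\epsilon/10$, and run both algorithms. Lemmas~\ref{lem:alg1}--\ref{lem:circuit} give (i). They also give the cost~\eqref{eq:cost}, because either $k=2M$, or $k=4n\le2M$ and $\nu\le k$.

For (ii), set $\hat P(y|x)=2^n\bra{y,x}\hat J\ket{y,x}$. The error bound follows from Eq.~\eqref{eq:Jhat}. To evaluate $\hat P$, note that
\begin{equation}
\omega=\prod_j(b_j+p_jb_j^\dagger)\big(b_j+(1-p_j)b_j^\dagger\big).
\end{equation}
By Eq.~\eqref{eq:act} below, $\hat r\act\omega$ is a sum of at most $3^k$ terms. Each is a multiple of a product of at most $4n+k$ linear combinations of Majorana operators. By Wick's theorem, the expectation value of such a product in a basis state is a Pfaffian, which can be computed in polynomial time.
\end{proof}

\section{LOWER BOUNDS}\label{sec:lower}

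In this section, we ask whether the factor $(2+\nu/M)^{O(M)}$ could be replaced by $2^{O(M)}$, as it can for unitaries. We call an algorithm \emph{$c$-coherent} if it works in rounds, makes at most $c$ queries in each round, and keeps only classical information between rounds. It may be adaptive, and it may use arbitrary ancillas and operations within a round. Our algorithm is $2$-coherent.

\begin{theorem}\label{thm:lower}
Let $\kappa=4$, $t\ge1$, $m\ge2$, $\epsilon=1/8$, and $\delta=1/3$.

(a) Let $n\ge(t+1)m$. Every $c$-coherent algorithm that learns, in diamond distance, all channels of the form~\eqref{eq:promise} with $\nu\le(t+1)m$ makes at least
\begin{equation}\label{eq:lower}
\frac1{4000\,c^2}\Big(\frac{m}{e\,c^6}\Big)^{t+1}
\end{equation}
queries.

(b) Let $n\ge m+1$. Suppose that some quantum algorithm produces output (ii) of Theorem~\ref{thm:main} for all such channels with $\nu\le m+1$, and that the algorithm and the routine it outputs run in time $T$. Then a secret $\mathbf s\in\{0,1\}^m$ of weight $t$ can be recovered in quantum time $T\poly(n)$, with probability at least $0.6$, from samples $(x,\mathbf s\cdot x+\xi \bmod 2)$. Here $x$ is uniform, and $\xi$ is an independent bit with $\Pr[\xi=1]=1/8$.
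\end{theorem}

Part (a) is unconditional. For constant $c$, and $m$ above a constant, the bound is $(2+\nu/M)^{\Omega(M)}$. This matches Eq.~\eqref{eq:cost} up to the constant in the exponent. The proof uses the likelihood-ratio method of Refs.~\cite{CCHL,CGY}. A related single-copy bound for estimating Majorana strings appears in Ref.~\cite{KGKB}.

Part (b) adapts an argument of Kearns \textit{et al.}~\cite{Kearns} and places no restriction on coherence. For fixed $t$, the best algorithms we know for this sparse noisy parity problem take time $m^{\Theta(t)}$ \cite{Valiant}. For unrestricted algorithms, any obstruction has to be computational, as the next result shows.

\begin{theorem}\label{thm:queries}
With joint measurements and unlimited time, $\poly(n,2^M,\epsilon^{-1},\log\delta^{-1})$ queries suffice to learn every channel of the form~\eqref{eq:promise} to diamond distance $\epsilon$ with probability at least $1-\delta$.
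\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\section{CONCLUSION}

References~\cite{AMG,Iyer} showed that fermionic unitaries with few non-Gaussian gates can be learned efficiently. We have shown that this remains true for a constant number of such gates under arbitrary Gaussian noise, and we have quantified how noise and non-Gaussian gates together set the cost.

Several questions remain. We have not optimized the polynomial factors, and our query count scales as $\epsilon^{-8}$. Our output circuit is not itself of the form~\eqref{eq:promise} with $O(t)$ non-Gaussian gates, and a proper learner would be useful. We do not know whether Theorem~\ref{thm:lower}(b) extends to learners that output only a circuit. Finally, dephasing of every mode is not Gaussian, and it lies outside our model.

\appendix

\section{Structure of the Choi state}\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
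The first paragraph is the compression argument of Ref.~\cite{MH}. Moving all Gaussian gates to the right gives $U_t=uG$, where $G=G_t\cdots G_0$ and $u$ is a product of Gaussian conjugates of the $K_i$. Thus $u$ is an even polynomial in the operators $\gamma(v)$ with $v\in Y_0$, for a real subspace $Y_0$ of dimension at most $M$. The state $\ket{\psi_0}=(G\otimes I_R)\ket0_E\ket\Omega$ is pure and Gaussian, so its covariance matrix obeys $\Gamma_0^2=-I$. The subspace $Y=Y_0+\Gamma_0Y_0$ and its orthogonal complement are therefore $\Gamma_0$-invariant, and $\dim Y\le2M$. Hence, in a suitable Majorana basis, $Y$ corresponds to the first $\dim Y/2$ modes and $\ket{\psi_0}$ is the vacuum. In this basis, $\ket\psi=u\ket{\psi_0}$ is an even state of those modes times the vacuum of the others. Consequently,
\begin{equation}
\chi(\ket\psi\bra\psi)=s\wedge e^{h},
\end{equation}
where $h$ has degree two, and $s\in\Lambda(Y)$ has only terms of even degree and has constant term $1$.

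Since $\ket\psi$ has definite parity, its marginal $J$ is even. The odd moments of both states vanish, and even Majorana strings of $AR$ act trivially on the qubits of $E$. So $\chi(J)$ is obtained from $\chi(\ket\psi\bra\psi)$ by setting the generators of $E$ to zero. This is an algebra homomorphism, which we call $\pi$. We get $\chi(J)=\pi(s)\wedge e^{\pi(h)}$, and $\pi(s)\in\Lambda(W)$ for any subspace $W$ of dimension $k$ that contains the projection of $Y$.

Let $h'$ be the part of $\pi(s)$ of degree two. Comparing terms of degree two gives $g_\Gamma=h'+\pi(h)$. Hence $\chi(J)=r\wedge e^{g_\Gamma}$ with $r=\pi(s)\wedge e^{-h'}\in\Lambda(W)$. Finally,
\begin{equation}
r=r|_W=\chi(J)|_W\wedge\chi(\omega_{-\Gamma})|_W .
\end{equation}
The moments of a state have modulus at most $1$. By Eq.~\eqref{eq:small}, each factor has norm at most $4^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
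We claim that, for every real vector $v$,
\begin{equation}\label{eq:act}
v\act X=\tfrac12\big(X\gamma(v)+\gamma(v)\Par X\Par\big).
\end{equation}
It suffices to take $v=e_j$. We have $\Par\gamma_x\gamma_j\Par=\gamma_j\gamma_x$ if $j\in x$, and $\Par\gamma_x\gamma_j\Par=-\gamma_j\gamma_x$ otherwise. So the moment of the right-hand side at $x$ is $\tr[X\gamma_j\gamma_x]$ if $j\in x$, and it is zero otherwise. For $j\in x$, we have $\gamma_j\gamma_x=\pm\gamma_{x\setminus j}$, with the same sign as in $e_j\wedge e_{x\setminus j}=\pm e_x$. This proves Eq.~\eqref{eq:act}.

By taking adjoints, right multiplication by $\gamma(v)$ also increases a tame norm by a factor of at most $3$. Hence so does $X\mapsto v\act X$ for unit $v$. Applying this to each term in an expansion of $s$ proves the first claim.

By Eq.~\eqref{eq:transpose}, multiplying a Choi operator on one side by $U\otimes U'$ amounts to multiplying the input and output of the map by unitaries. This preserves $\norm\cdot_\diamond$, and so does taking the adjoint. The parity of $AR$ is a product unitary. Also,
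\begin{equation}\label{eq:product}
\gamma(v)=\gamma(v_A)\otimes I+\Par\otimes\gamma(v_R)
\end{equation}
is a combination of two product unitaries with coefficients $\norm{v_A},\norm{v_R}\le1$. Hence $\norm\cdot_\diamond$ is tame.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nu}]
(a) Apply a Gaussian unitary that maps $W$ to the last $k/2$ modes. Since $r|_{W^\perp}=1$, the marginal of $J$ on the other modes is Gaussian. Let $\Gamma'$ be its covariance matrix, and let $p_j'$ be its occupations. The binary entropy of $p\le1/2$ is at least $2p$, so the Araki-Lieb inequality gives $2\sum_jp_j'\le\mc S+k/2$. Since $\Gamma'$ is a compression of $\Gamma$,
\begin{equation}
\norm\Gamma_1\ge\norm{\Gamma'}_1=4n-k-4\sum_jp_j' .
\end{equation}
Therefore $\nu\le k/4+\sum_jp_j'\le(k+\mc S)/2$.

(b) We follow the covariance matrix of $AR$ through the circuit, starting from $\nu=0$. Gaussian unitaries preserve its singular values. Consider an even operation that involves $d$ Majorana operators of $A$ and is within diamond distance $\lambda$ of the identity. It alters only $d$ rows and $d$ columns, so the change has rank at most $2d$. It alters each expectation value $\langle\gamma(v)\gamma(v')\rangle$ with unit $v,v'$ by at most $2\lambda$, so the change has spectral norm at most $2\lambda$. Thus $\nu$ changes by at most $d\lambda$. This is at most $\kappa$ for a gate $K_i$, and at most $2\lambda_j$ for a noise step.
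\end{proof}

\section{Details of Algorithm~\ref{alg:one}}\label{app:alg1}

In this Appendix and the next, we write $\hat n_j=b_j^\dagger b_j$ and $\hat N=\sum_j\hat n_j$. For $u\in\mathbb C^{2n}$, let $b^\dagger(u)=\sum_ju_jb_j^\dagger$, and let $b(u)$ be its adjoint. For each real unit vector $v$, there is a unit vector $u_v$ with $\gamma(v)=b^\dagger(u_v)+b(u_v)$, and every unit vector arises in this way. For $1\le\lambda\le2$,
\begin{equation}\label{eq:weight}
\lambda^{\hat N/2}\gamma(v)\lambda^{-\hat N/2}=\lambda^{1/2}b^\dagger(u_v)+\lambda^{-1/2}b(u_v)
\end{equation}
has spectral norm $\sqrt\lambda$. Hence $X\mapsto\norm{\lambda^{\hat N/2}X\lambda^{\hat N/2}}_1$ is a tame norm.

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
We use the Majorana basis of the modes $b_j$, in which
\begin{equation}
e^{-g_{\hat\Gamma}}=\prod_j\big[1-i(1-2p_j)\,e_{2j-1}\wedge e_{2j}\big].
\end{equation}
It follows that $\tilde r_x=\tr[Jw_x]$, where $w_x$ is obtained from $\gamma_x$ by replacing each complete pair $\gamma_{2j-1}\gamma_{2j}$ with
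\begin{equation}
\gamma_{2j-1}\gamma_{2j}-i(1-2p_j)=-2i(\hat n_j-p_j).
\end{equation}
Regard two copies of $J$ as one fermionic system, and mark the operators of the second copy with a prime. Since $J$ is even, expectation values in $J\otimes J$ obey $\langle w_x^\dagger w_y'\rangle=\overline{\tilde r_x}\,\tilde r_y$ for all $x$ and $y$.

\emph{Factorization.} Fix $\alpha$ and $\alpha'$. Let $T$ be the set of at most two modes that contain these Majorana indices, and relabel the modes so that $T$ comes first. Then $Q_{\alpha\alpha'}$ is the real part of
\begin{equation}\label{eq:Qsum}
\sum_{y\not\ni\alpha,\alpha'}\pm z^{|y|+1}\big\langle w_{y\cup\alpha}^\dagger w_{y\cup\alpha'}'\big\rangle ,
\end{equation}
where the sign depends only on the part of $y$ that lies in $T$. In each term, the factors belonging to $T$ stand in the middle of the product. Together they form an even operator, which commutes with the other factors and can be moved out. The same then applies to the next mode, and so on. Therefore Eq.~\eqref{eq:Qsum} equals $\langle O\prod_{j\notin T}\Theta_j\rangle$. Here $O$ is an explicit even operator of norm $O(1)$ on the two copies of $T$, and
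\begin{align}
\Theta_j&=\sum_{x\subseteq\{2j-1,2j\}}z^{|x|}w_x^\dagger w_x'\notag\\
&=1+2z(b_j^\dagger b_j'-b_j'^\dagger b_j)\notag\\
&\qquad+4z^2(\hat n_j-p_j)(\hat n_j'-p_j).
\end{align}

\emph{Estimator.} The operator $\Theta_j$ is diagonal in the occupation basis of the modes $(b_j\pm ib_j')/\sqrt2$. Its eigenvalues for $\hat n_j+\hat n_j'=0,1,2$ are, respectively,
\begin{gather}
1+4z^2p_j^2,\qquad 1\pm2iz-4z^2p_j(1-p_j),\notag\\
1+4z^2(1-p_j)^2 .
\end{gather}
With $\lambda=1+4z^2\le2$, and using $p_j\le1/2$, we obtain
\begin{equation}\label{eq:Theta}
\Theta_j^\dagger\Theta_j\le e^{4z^2p_j}\lambda^{\hat n_j+\hat n_j'} .
\end{equation}
Write $O=H_1+iH_2$ with $H_1$ and $H_2$ even and Hermitian. In one run, we measure $H\in\{H_1,H_2\}$ together with the occupations just described for all $j\notin T$. This takes a Gaussian unitary, a unitary on at most four modes, and an occupation measurement. The product of the observed eigenvalues is an unbiased estimator of $\langle H\prod_{j\notin T}\Theta_j\rangle$.

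\emph{Variance.} By Eq.~\eqref{eq:Theta}, the second absolute moment of this estimator is at most $O(1)\,e^k(\tr[J\lambda^{\hat N}])^2$. We apply Lemma~\ref{lem:tame} to $J=\tilde r\act\omega$, with the tame norm following Eq.~\eqref{eq:weight}. This gives
\begin{equation}
\tr[J\lambda^{\hat N}]\le\norm{\tilde r}_*\prod_j(1+4z^2p_j)\le(16^k+1)e^k .
\end{equation}
The variance is thus $2^{O(k)}$, and a median of means proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg1}]
\emph{Cost.} Line~1 needs the entries of $\Gamma$ to accuracy $1/\poly(n)$. For line~3, estimate the entries to accuracy $\beta$, keep the $RR$ block at its true value $0$, and divide the matrix by $1+5n\beta$. The result has spectral norm less than $1$, and its entries are within $6n\beta$ of those of $\Gamma$. So $\beta=\zeta/(\poly(n)16^k)$ suffices.

After line~3, we have $\norm{g_\Gamma-g_{\hat\Gamma}}_*\le\zeta/(2\cdot16^k)$, and hence
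\begin{equation}\label{eq:rtilde}
\norm{\tilde r-r}_*\le\zeta\le1 .
\end{equation}
Moreover, $\sum_jp_j\le\nu+\frac14\norm{\hat\Gamma-\Gamma}_1\le\bar\nu$, so $4z^2\sum_jp_j\le k$. Thus Lemma~\ref{lem:Q} applies in line~4. Line~5 measures at most $2^k$ Majorana strings. Since $\zeta^{-1}\le\sqrt n\,\eta^{-1}(2+\nu/k)^{O(k)}$, Hoeffding's inequality and a union bound give the stated cost.

\emph{Error.} Let $s=\tilde r^{(z)}$, and let $\Pi_{Y^\perp}$ be the projector onto the complement of a real subspace $Y$. In an orthonormal basis adapted to $Y$, the trace $\tr[Q\Pi_{Y^\perp}]$ is the sum over $x$ of $|s_x|^2$ times the number of indices of $x$ outside $Y$. Therefore
\begin{equation}\label{eq:influence}
\norm{s-s|_Y}_2^2\le\tr[Q\Pi_{Y^\perp}]\le4n\norm{s-s|_Y}_2^2 .
\end{equation}
By Eq.~\eqref{eq:rtilde}, $\norm{s-s|_W}_2\le\norm{s-r^{(z)}}_2\le\zeta$. The subspace $\hat W$ minimizes $\tr[\hat Q\Pi_{Y^\perp}]$ among subspaces of dimension $k$, and $\norm{\hat Q-Q}_1\le\zeta^2/2$. Using both sides of Eq.~\eqref{eq:influence}, we find
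\begin{equation}
\norm{s-s|_{\hat W}}_2^2\le\tr[Q\Pi_{W^\perp}]+\zeta^2\le5n\zeta^2 .
\end{equation}
It follows that $\norm{r^{(z)}-r^{(z)}|_{\hat W}}_2\le(\sqrt{5n}+1)\zeta\le4\sqrt n\,\zeta$. The form $r-r|_{\hat W}$ has degree at most $k$ and lies in $\Lambda(W+\hat W)$. By Eq.~\eqref{eq:small},
\begin{equation}
\norm{r-r|_{\hat W}}_*\le4\sqrt n\,16^kz^{-k/2}\zeta .
\end{equation}
Next, $\hat r-\tilde r|_{\hat W}=(\hat\chi-\chi(J)|_{\hat W})\wedge\chi(\omega_{-\hat\Gamma})|_{\hat W}$ has norm at most $\zeta$, again by Eq.~\eqref{eq:small}. We now pass from $\hat r$ to $\tilde r$ through $\tilde r|_{\hat W}$, $r|_{\hat W}$, and $r$, and obtain
\begin{equation}
\norm{\hat r-\tilde r}_*\le3\zeta+4\sqrt n\,16^kz^{-k/2}\zeta\le\eta .
\end{equation}
Together with Eq.~\eqref{eq:rtilde}, this gives $\norm{\hat r}_*\le16^k+2$.
\end{proof}

\section{Details of Algorithm~\ref{alg:two}}\label{app:alg2}

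\subsection{Restoring positivity}

We identify the Hilbert space of $AR$ with the exterior algebra of $\mathbb C^{2n}$. The vacuum of the modes $b_j$ is the unit, and $b^\dagger(u)\psi=u\wedge\psi$. This algebra is distinct from the one containing the moment forms. For a $2n\times2n$ matrix $L$, its second quantization is defined by
\begin{equation}
\SQ(L)\,u_1\wedge\cdots\wedge u_d=Lu_1\wedge\cdots\wedge Lu_d .
\end{equation}
The map $\SQ$ respects products and adjoints, and it sends contractions to contractions. The entries of $\SQ(L)$ are the minors of $L$. Since $\norm{\hat\Gamma}<1$, we have
\begin{equation}
\omega=\frac{\SQ(q)}{Z},\qquad q=\mathrm{diag}\Big(\frac{p_j}{1-p_j}\Big),\qquad 0<q\le I,
\end{equation}
where $Z=\det(I+q)$. We also use the standard exterior product of operators, which is the associative bilinear product with
\begin{equation}
\ket\psi\bra\phi\star\ket{\psi'}\bra{\phi'}=\ket{\psi\wedge\psi'}\bra{\phi\wedge\phi'} .
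\end{equation}
Its unit is the vacuum projector $\SQ(0)$. We need three properties.

First, $X\mapsto\SQ(L)X\SQ(L)^\dagger$ respects $\star$, because $\SQ(L)$ respects $\wedge$.

Second, $\SQ(L)\star\SQ(L')=\SQ(L+L')$. To see this, regard $L$ as an operator on the one-particle sector. Such operators commute under $\star$, and expanding the minors shows that $\SQ(L)=\sum_dL^{\star d}/d!$.

Third, for $L\ge0$,
\begin{equation}\label{eq:startrace}
\norm{X\star\SQ(L)}_1\le e^{\tr L}\norm X_1 .
\end{equation}
Indeed, $\SQ(L)$ is a nonnegative combination of projectors onto Slater determinants, with total weight $\det(I+L)$. Taking the wedge product with a normalized Slater determinant is a contraction.

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
\emph{Step 1: normal ordering.} Since $\SQ(q)$ has the $\star$-inverse $\SQ(-q)$, every operator can be written uniquely as $C\star\omega$. Define
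\begin{equation}
\norm{C\star\omega}_\omega=\norm{2^{\hat N/2}C\,2^{\hat N/2}}_1 ,
\end{equation}
so that $\norm\omega_\omega=1$. This norm is invariant under adjoints and under conjugation by $\Par=\pm(-1)^{\hat N}$. We have
\begin{align}
b(u)(C\star\omega)&=[b(u)C]\star\omega+[(-1)^{\hat N}C]\star[b(u)\omega],\notag\\
b(u)\omega&=\omega\,b(qu),\\
X\star[\omega\,b(u)]&=[X(-1)^{\hat N}b(u)]\star\omega .\notag
\end{align}
The first identity is the Leibniz rule for $b(u)$, and the last follows from $\phi\wedge u=u\wedge(-1)^{\hat N}\phi$. Combining them gives
\begin{equation}\label{eq:order}
\gamma(v)(C\star\omega)=\big[\gamma(v)C+\Par C\Par\,b(qu_v)\big]\star\omega .
\end{equation}
By Eq.~\eqref{eq:weight} and $b(u)2^{\hat N/2}=\sqrt2\,2^{\hat N/2}b(u)$, each of the two terms increases the norm by a factor of at most $\sqrt2$. Hence $\norm\cdot_\omega$ is tame.

Write $J=C\star\omega$ and $\hat J=\hat C\star\omega$, where $C$ and $\hat C$ are Hermitian. Lemmas~\ref{lem:tame} and~\ref{lem:alg1} give
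\begin{equation}\label{eq:C}
\norm{2^{\hat N/2}(C-\hat C)2^{\hat N/2}}_1\le\eta,\qquad\norm{\hat C}_1\le16^k+2 .
\end{equation}
Let $\mc V$ be the complex span of the vectors $u_v$ and $qu_v$ with $v\in\hat W$, so that $\dim\mc V\le2k$. By Eqs.~\eqref{eq:act} and~\eqref{eq:order}, $\hat C$ is a combination of operators $\ket\psi\bra\phi$ with $\psi$ and $\phi$ in the exterior algebra of $\mc V$. The same equations compute $\hat C$ in time $\poly(n,2^k)$.

\emph{Step 2: bands.} For $\ell\ge0$, let $\Pi_\ell$ be the spectral projector of $q$ for the interval $(2^{-\ell-1},2^{-\ell}]$. At most $2n$ of these are nonzero. Let $\Xi$ be the orthogonal projector onto $\bigoplus_\ell\Pi_\ell q^{-1/2}\mc V$. It is block diagonal with respect to the bands, and each block has rank at most $2k$. Set
\begin{gather}
L=q^{1/2}\,\Xi\,q^{-1/2},\qquad q_1=LqL^\dagger=q^{1/2}\,\Xi\,q^{1/2},\notag\\
q_2=q-q_1=q^{1/2}(I-\Xi)q^{1/2}.
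\end{gather}
Then $L$ fixes every vector of $\mc V$. Working band by band, we find $\norm L\le\sqrt2$ and
\begin{equation}\label{eq:q1}
\tr q_1\le4k,\qquad\tr q_1^{1/4}\le2k\sum_{\ell\ge0}2^{-\ell/4}\le13k .
\end{equation}
Define $\hat\sigma=\hat C\star\SQ(q_1)$ and $\omega_2=\SQ(q_2)/Z$. Then
\begin{equation}\label{eq:split}
\hat J=\hat\sigma\star\omega_2 .
\end{equation}
The operator $\omega_2=\omega^{1/2}\SQ(I-\Xi)\omega^{1/2}$ is a multiple of a Gaussian state, and $0\le\omega_2\le\omega$. It is therefore the Choi operator of a completely positive map that does not increase the trace, so $\norm{\omega_2}_\diamond\le1$.

We now show that $\hat\sigma$ is almost positive. The operator
\begin{equation}
\sigma=Z\,\SQ(L)J\SQ(L)^\dagger=\big[\SQ(L)C\SQ(L)^\dagger\big]\star\SQ(q_1)
\end{equation}
is positive because $J$ is. Since $L$ fixes $\mc V$, we have $\SQ(L)\hat C\SQ(L)^\dagger=\hat C$. Also, $\SQ(L)=\SQ(L/\sqrt2)\,2^{\hat N/2}$, and the first factor is a contraction. Equations~\eqref{eq:startrace}, \eqref{eq:C}, and~\eqref{eq:q1} now give $\norm{\sigma-\hat\sigma}_1\le e^{4k}\eta$. In particular,
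\begin{equation}\label{eq:almost}
\hat\sigma\ge-e^{4k}\eta\,I .
\end{equation}

\emph{Step 3: truncation.} Choose an orthonormal basis $f_1,\dots,f_{2n}$ whose first $d=\dim\mc V$ vectors span $\mc V$, and whose other vectors diagonalize the compression of $q_1$ to $\mc V^\perp$. Let $\mu_j=1$ for $j\le d$, and let $\mu_j=\langle f_j,q_1f_j\rangle\le1$ for $j>d$. Eigenvalue interlacing and Eq.~\eqref{eq:q1} give $\sum_j\mu_j^{1/4}\le15k$. For $S\subseteq[2n]$, put $\mu_S=\prod_{j\in S}\mu_j$. Then
\begin{equation}\label{eq:Upsilon}
\Upsilon:=\sum_S4^{|S|}\mu_S^{1/4}=\prod_j(1+4\mu_j^{1/4})\le e^{60k}.
\end{equation}
In the occupation basis of the $f_j$,
\begin{equation}\label{eq:entries}
\hat\sigma_{S,T}=\sum_{\substack{S'\subseteq S\cap[d]\\T'\subseteq T\cap[d]}}\pm\hat C_{S',T'}\,\SQ(q_1)_{S\setminus S',T\setminus T'} .
\end{equation}
Hadamard's inequality gives $\SQ(q_1)_{S,S}\le\mu_S$. Since $\SQ(q_1)\ge0$, it follows that $|\SQ(q_1)_{S,T}|\le\sqrt{\mu_S\mu_T}$. Removing elements of $[d]$ from $S$ does not change $\mu_S$, and the sum in Eq.~\eqref{eq:entries} has at most $16^k$ terms. With Eq.~\eqref{eq:C}, we conclude that
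\begin{equation}\label{eq:decay}
|\hat\sigma_{S,T}|\le2^{O(k)}\sqrt{\mu_S\mu_T}.
\end{equation}
Now define
\begin{equation}\label{eq:X}
\mc X=\{S:\mu_S\ge\eta^2\},\quad\text{so that}\quad\sum_{S\in\mc X}4^{|S|}\le\frac{\Upsilon}{\sqrt\eta}.
\end{equation}
Let $\sigma'$ be the principal submatrix of $\hat\sigma+e^{4k}\eta I$ on $\mc X$, extended by zeros. By Eq.~\eqref{eq:almost}, $\sigma'\ge0$. The family $\mc X$ is closed under taking subsets, so it can be listed by adding one element at a time. Equation~\eqref{eq:entries} then computes $\sigma'$ in time $\poly(n,2^k,\eta^{-1})$.

\emph{Step 4: the error.} Let $B_S$ be the ordered product of the operators $b^\dagger(f_j)$ with $j\in S$, and define
\begin{equation}
J'=\sigma'\star\omega_2=\sum_{S,T}\sigma'_{S,T}\,B_S\,\omega_2\,B_T^\dagger .
\end{equation}
Each $b^\dagger(f_j)$ has the form $\frac12[\gamma(v)-i\gamma(v')]$ with unit vectors $v$ and $v'$. By Eq.~\eqref{eq:product}, $B_S$ is a combination of $4^{|S|}$ product unitaries with coefficients of modulus at most $1$. Hence $\norm{B_S\omega_2B_T^\dagger}_\diamond\le4^{|S|+|T|}$. If $S$ or $T$ lies outside $\mc X$, then $\sqrt{\mu_S\mu_T}\le\sqrt\eta\,(\mu_S\mu_T)^{1/4}$. Using Eqs.~\eqref{eq:split}, \eqref{eq:Upsilon}, \eqref{eq:decay}, and~\eqref{eq:X}, we obtain
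\begin{align}
\norm{J'-\hat J}_\diamond&\le\sum_{S,T}4^{|S|+|T|}\,|\sigma'_{S,T}-\hat\sigma_{S,T}|\notag\\
&\le2^{O(k)}\sqrt\eta\,\Upsilon^2+e^{4k}\sqrt\eta\,\Upsilon\notag\\
&\le2^{O(k)}\sqrt\eta .
\end{align}
Together with Eq.~\eqref{eq:Jhat}, this proves the error bound.

Finally, factor $\sigma'=DD^\dagger$ with a square matrix $D$ indexed by $\mc X$, and put $A_i=\sum_SD_{S,i}B_S$. Then $J'=\sum_iA_i\omega_2A_i^\dagger$. By Eq.~\eqref{eq:X}, the $A_i$ contain at most $\Upsilon^2/\eta$ product unitaries in total. Their coefficients are bounded by $|D_{S,i}|\le(\sigma'_{S,S})^{1/2}\le2^{O(k)}$.
\end{proof}

\subsection{Constructing the circuit}\label{app:circuit}

We use two published results. The first is the normal form of Botero and Reznik \cite{BR}. For any bipartition of the modes, local Gaussian unitaries bring a pure Gaussian state to a product of vacuum modes and pairs $\cos\phi\ket{00}+\sin\phi\ket{11}$ across the cut. These unitaries are found by linear algebra on the covariance matrix.

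The second is oblivious amplitude amplification \cite{BCCKS}, in the singular-value form of Ref.~\cite{GSLW}. Suppose that a circuit, with ancillas initialized to zero and a flag register projected onto zero, applies the operator $\sum_j\sin\vartheta_j\ket{\phi_j}\bra{\psi_j}$, written as a singular-value decomposition. Let $h$ be odd. Then $h$ alternating uses of the circuit and its inverse, interleaved with reflections on the flag and ancilla registers, apply $\sum_j\sin(h\vartheta_j)\ket{\phi_j}\bra{\psi_j}$ in the same sense.

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
Take a Gaussian purification of $\omega_2/\tr\omega_2$, with $2n$ new modes $E'$ placed first. We apply the normal form across the cut $E'A|R$. A Gaussian unitary on the modes of $R$ acts on the preceding qubits as $I$ or $\Par$, so the local unitaries form a tensor product. The purification can thus be written as
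\begin{equation}
(G'\otimes G'')\big[\ket0_{E'}\otimes(\Delta\otimes I)\ket\Omega\big],
\end{equation}
where $G'$ and $G''$ are Gaussian and $\Delta=\bigotimes_j\sqrt2\,\mathrm{diag}(\cos\phi_j,\sin\phi_j)$. By Eq.~\eqref{eq:transpose}, the map with Choi operator $\omega_2$ has the Stinespring operator
\begin{equation}
V_2=G'\big(\ket0_{E'}\otimes\sqrt{\tr\omega_2}\,\Delta\big)(G'')^\tau .
\end{equation}
This map does not increase the trace, so $\norm{\sqrt{\tr\omega_2}\,\Delta}\le1$. After redistributing scalars, $\sqrt{\tr\omega_2}\,\Delta$ is a tensor product of single-qubit contractions, each of which is a block of a two-qubit unitary. Hence a circuit of size $\poly(n)$ applies exactly $V_2$ when $n$ flag qubits are projected onto zero.

Write $A_i=\sum_l\alpha_{il}\,U_{il}\otimes U_{il}'$. By Eq.~\eqref{eq:transpose}, the map with Choi operator $J'$ has the Stinespring operator
\begin{equation}\label{eq:V}
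V=\sum_{i,l}\alpha_{il}\,\ket i\otimes(I_{E'}\otimes U_{il})\,V_2\,(U_{il}')^\tau .
\end{equation}
Let $\alpha=\sum_{i,l}|\alpha_{il}|$. Prepare a further flag register in the state $\sum_{i,l}\sqrt{|\alpha_{il}|/\alpha}\,\ket{i,l}$. Controlled on this register, apply the corresponding term of Eq.~\eqref{eq:V} with $\alpha_{il}$ replaced by its phase, and then undo the preparation. When all flags are zero, this circuit applies $V/\alpha$. Let $h\ge3$ be the least odd integer with $\sin(\pi/2h)\le1/\alpha$. One more flag qubit lowers the prefactor to exactly $\sin(\pi/2h)$.

Since $\Phi_t$ preserves the trace, $\norm{V^\dagger V-I}\le\epsilon'$. The singular values $s_j$ of $V$ therefore obey $|s_j-1|\le\epsilon'$. Define $\vartheta_j\in[0,\pi/2]$ by $\sin\vartheta_j=s_j\sin(\pi/2h)\le3/4$. The derivative of $\arcsin$ is below $1.6$ on $[0,3/4]$, so $|h\vartheta_j-\pi/2|\le3\epsilon'$.

Let $\hat V$ be the isometry applied by the amplified circuit. Its zero-flag part is within $\max_j|\sin(h\vartheta_j)-s_j|\le4\epsilon'$ of $V$. Its remaining part has norm $\max_j|\cos(h\vartheta_j)|\le3\epsilon'$. Hence $\norm{\hat V-\ket0\otimes V}\le7\epsilon'$. Discarding all registers except $A$ defines a channel $\hat\Phi$ with
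\begin{equation}
2\mc D_\diamond(\hat\Phi,\Phi_t)\le7\epsilon'(1+\norm V)+\epsilon'\le20\epsilon' .
\end{equation}
Since $h\le2^{O(k)}/\eta$, the circuit has size $\poly(n,2^k,\eta^{-1})$.
\end{proof}

For the fermionic implementation, we use a parity ancilla, as in Refs.~\cite{BK,AMG}. Place all ancillas before $A$ and add one more in the state $\ket0$. Replace each gate $U=U_{\rm even}+U_{\rm odd}$ with $I\otimes U_{\rm even}+X\otimes U_{\rm odd}$, where $X$ acts on the new ancilla. This replacement respects products, and the new gates preserve parity, so they can be compiled into fermionic gates \cite{BK}. The resulting channel is $\frac12(\hat\Phi+\mc P\circ\hat\Phi\circ\mc P)$, where $\mc P$ is conjugation by $\Par$. Since $\mc P\circ\Phi_t\circ\mc P=\Phi_t$, the error does not increase.

\section{Lower bounds and query complexity}\label{app:lower}

For an even state $\rho$ on $n_0\le n$ modes, let $\Phi_\rho$ be the channel that discards the first $n_0$ modes and replaces them with $\rho$. A query to $\Phi_\rho$ can be simulated from one copy of $\rho$. The channel can be realized by preparing $\rho$ on the last $n_0$ modes of $E$ and applying the Gaussian swap $\ket{y,x}\mapsto(-1)^{|x||y|}\ket{x,y}$. The other $n-n_0$ pairs in $\ket\Omega$ are untouched, so $\norm\Gamma_1\ge4(n-n_0)$ and $\nu\le n_0$.

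Our hard states are built from one type of gate. Let $\gamma$ and $\gamma'$ be Majorana operators of a target mode and of a spare mode of $E$. The gate $\exp(\frac\pi2a_j^\dagger a_j\gamma\gamma')$ is even and has $\kappa=4$. Up to signs, it flips both of these modes exactly when mode $j$ is occupied. Acting on a diagonal state, $t$ such gates add the parity of $t$ chosen modes to the target. Diagonal product states are Gaussian, so the state obtained from one in this way gives a channel $\Phi_\rho$ of the form~\eqref{eq:promise}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $n_0=(t+1)m$, and split the $2n_0$ Majorana operators into $b=2t+2$ blocks of size $m$. For a unit vector $v_j$ in each block, set
\begin{equation}
H_v=i^{t+1}\gamma(v_1)\cdots\gamma(v_b),\qquad\rho_v=2^{-n_0}(I+H_v).
\end{equation}
The state $\rho_v$ is a Gaussian conjugate of $2^{-n_0}(I+Z_1\cdots Z_{t+1})$, which can be prepared with $t$ of the gates above. It has trace distance $1/2$ from the maximally mixed state $\rho_0$. Hence, for every $v$, the transcripts of a successful learner under $\rho_0$ and $\rho_v$ have total variation distance at least $1/3$. We draw the $v_j$ uniformly and independently.

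\emph{A moment bound.} Let $d$ be even. For any state $\rho$ and any set of $dm$ Majorana operators,
\begin{equation}\label{eq:sos}
\sum_{|x|=d}|\tr[\rho\gamma_x]|^2\le(em)^{d/2},
\end{equation}
where $x$ runs over subsets of that set. To prove this, we may replace $\rho$ with $(\rho+\Par\rho\Par)/2$. The factorization in the proof of Lemma~\ref{lem:Q} gives
\begin{align}
\sum_xz^{|x|}|\tr[\rho\gamma_x]|^2&=\Big\langle\prod_j(1+z\gamma_j\gamma_j')\Big\rangle_{\rho\otimes\rho}\notag\\
&\le(1+z^2)^{dm/2}.
\end{align}
Taking $z=m^{-1/2}$ proves Eq.~\eqref{eq:sos}.

\emph{One round.} A round amounts to a measurement on $c$ copies of the state, and we may refine it to have rank one. Under $\rho_0$, its outcome is a random unit vector $\psi$ for which $\mathbb E\ket\psi\bra\psi$ is maximally mixed. The likelihood ratio of this outcome under $\rho_v$ is $1+X$, where
\begin{equation}
X=\sum_{\emptyset\ne C\subseteq[c]}\bra\psi H_v^C\ket\psi
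\end{equation}
and $H_v^C$ applies $H_v$ to the copies in $C$.

Fix $C$, and let $\ell=|C|$. Regard all copies as one fermionic system. Up to a phase, $H_v^C$ is the product of the operators $\gamma^{(a)}(v_j)$ over the $b\ell$ \emph{slots} $(j,a)\in[b]\times C$. Different slots involve disjoint sets of $m$ Majorana operators. Replace each $v_j$ with a centered normal vector of covariance $I/m$. This multiplies $\mathbb E|\bra\psi H_v^C\ket\psi|^2$ by $\prod_j\mathbb E\norm{v_j}^{2\ell}\ge1$, so it suffices to treat normal vectors.

We use two facts about Wick products of normal variables \cite{Janson}. A product of such variables is the sum, over partial pairings, of the covariances of the pairs times the Wick product of the unpaired variables. The expectation of a product of two Wick products is the sum, over bijections between their factors, of the products of covariances. The first fact gives
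\begin{equation}
H_v^C=\sum_\pi e^{i\varphi_\pi}L_\pi\sum_{\mathbf l}\gamma_{\mathbf l}\,{:}v_{\mathbf l}{:}\ .
\end{equation}
Here $\pi$ runs over the at most $(\ell!)^b$ partial pairings that join only slots of the same block. The operator $L_\pi$ contains one factor $m^{-1}\sum_{l=1}^m\gamma^{(a)}_{j,l}\gamma^{(a')}_{j,l}$ for each pair $\{(j,a),(j,a')\}$. The index $\mathbf l$ selects one Majorana operator in each unpaired slot, and ${:}v_{\mathbf l}{:}$ is the Wick product of the corresponding coordinates.

Let $\pi$ have $p$ pairs, so that the number $d=b\ell-2p$ of unpaired slots is even. By the second fact and the Cauchy-Schwarz inequality, the term of $\pi$ in $\bra\psi H_v^C\ket\psi$ has mean square over $v$ at most
\begin{equation}
(\ell!)^b\,m^{-d}\sum_{\mathbf l}|\bra\psi L_\pi\gamma_{\mathbf l}\ket\psi|^2 .
\end{equation}
The operator $L_\pi$ is a product of commuting anti-Hermitian operators, and it commutes with every $\gamma_{\mathbf l}$. We decompose $\psi$ into eigenspaces of $L_\pi$ and use convexity and Eq.~\eqref{eq:sos}. This bounds the last sum by $(em)^{d/2}\bra\psi L_\pi^\dagger L_\pi\ket\psi$. The average of $\bra\psi L_\pi^\dagger L_\pi\ket\psi$ over $\psi$ is the normalized trace, which equals $m^{-p}$. So the term of $\pi$ has mean square at most $(\ell!)^b(e/m)^{b\ell/2}$.

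We sum over $\pi$ with the triangle inequality in $L^2$ and use $\ell!\le c^\ell$. This gives
\begin{equation}
\big(\mathbb E|\bra\psi H_v^C\ket\psi|^2\big)^{1/2}\le\theta^\ell,\qquad\theta=(ec^6/m)^{b/4}.
\end{equation}
If $c\theta>1$, the bound~\eqref{eq:lower} is less than one, and there is nothing to prove. Otherwise, $(\mathbb EX^2)^{1/2}\le(1+\theta)^c-1\le2c\theta$.

\emph{Many rounds.} A learner with at most $T$ queries has at most $T$ nontrivial rounds. Its likelihood ratio is $\mc L=\prod_{i=1}^T(1+X_i)$. Under $\rho_0$, the transcript is independent of $v$, and each $X_i$ has mean zero given $v$ and the earlier outcomes. Hence
\begin{equation}
\mathbb E\Big(\sum_iX_i\Big)^2=\mathbb E\sum_iX_i^2\le4Tc^2\theta^2 .
\end{equation}
By Markov's inequality, both $|\sum_iX_i|\le0.1$ and $\sum_iX_i^2\le0.1$ hold except with probability $440\,Tc^2\theta^2$. On this event, $\mc L\ge e^{-0.2}>0.8$, because $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. The average total variation distance therefore satisfies
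\begin{equation}
\tfrac13\le\mathbb E\max\{1-\mc L,0\}\le0.2+440\,Tc^2\theta^2 .
\end{equation}
Since $\theta^2=(ec^6/m)^{t+1}$, this proves Eq.~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\rho$ be the diagonal state on $m+1$ modes that describes one sample. It is obtained from a diagonal product state by $t$ of the gates above. Thus $\Phi_\rho$ satisfies the promise with $\nu\le m+1$, and each query can be answered with one sample.

Run the learner. Let $h(x)$ be the bit $y$ that maximizes $\hat P(x,y,0,\dots,0\,|\,0,\dots,0)$. The two true probabilities differ by $\frac342^{-m}$. So each $x$ with $h(x)\ne\mathbf s\cdot x$ contributes at least this amount to the total error, which is at most $1/8$. Hence $h$ is wrong on at most one sixth of the strings. Let $x$ be uniform, and let $x'$ differ from $x$ only in position $j$. Then $h(x)+h(x')=\mathbf s_j\bmod2$ with probability at least $2/3$. A majority of $O(\log m)$ trials for each $j$ recovers $\mathbf s$ with probability at least $0.9$, given that the learner succeeded.
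\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
Consider two channels that satisfy the promise, with data $(J,\Gamma,W,r)$ and $(J',\Gamma',W',r')$ from Lemma~\ref{lem:decomp}. Let $h=g_{\Gamma'}-g_\Gamma$. Then $J'-J=(r'\wedge e^h-r)\act\omega_\Gamma$. If $\norm h_*\le1$, Lemma~\ref{lem:tame} gives
\begin{equation}\label{eq:lipschitz}
\norm{J'-J}_\diamond\le\norm{r'-r}_*+2\cdot16^k\norm h_* .
\end{equation}
Let $\beta=\norm{J'-J}_1$. All moments of the two states differ by at most $\beta$, so $\norm h_*\le72n^2\beta$. With $Y=W+W'$, we have
\begin{align}
r'-r={}&\big(\chi(J')-\chi(J)\big)|_Y\wedge\chi(\omega_{-\Gamma'})|_Y\notag\\
&+r\wedge(e^{-h}-1)|_Y .
\end{align}
Equations~\eqref{eq:small} and~\eqref{eq:lipschitz} now give
\begin{equation}\label{eq:equivalence}
\norm{J'-J}_\diamond\le n^22^{O(k)}\norm{J'-J}_1 .
\end{equation}
If $\norm h_*>1$, this inequality holds trivially, since its left-hand side is at most $2$.

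A channel is specified by $\Gamma$, an orthonormal basis of $W$, and the coefficients of $r$ in that basis. These are $O(n^2+2^k)$ real numbers of modulus at most $16^k$. If two such lists differ by at most $\beta'$ in each entry, then Eq.~\eqref{eq:lipschitz} gives $\norm{J'-J}_\diamond\le\poly(n)2^{O(k)}\beta'$. Choose one channel from each nonempty cell of a fine grid. This yields a cover of the class of radius $\beta$, and the logarithm of its size is $\poly(n,2^k,\log\beta^{-1})$.

We now use Theorem~1.5 of Ref.~\cite{BO}. Given $N$ candidate states of dimension $D$, it uses $\poly(\log N,\log D,\beta^{-1},\log\delta^{-1})$ copies of an unknown state. With probability at least $1-\delta$, it selects a candidate whose trace distance from that state is at most $\beta$ plus $3.01$ times the optimum. We apply it to the cover with $\beta=\epsilon/(n^22^{O(k)})$, and Eq.~\eqref{eq:equivalence} completes the proof.
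\end{proof}

\end{document}
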